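# A Short Proof that Graph Neural Networks Simulate Interior-Point Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian, Chételat, and Morris showed that a message-passing graph neural network (MPNN) with $\mathcal O(m)$ steps can exactly reproduce one iteration of an interior-point method on any linear optimization problem with $m$ constraints. Their proof, like its later extensions, runs the conjugate gradient algorithm inside the network. Here, we give a proof that needs no iterative solver. It rests on the fact that any $m+1$ vectors in $\mathbb R^m$ are linearly dependent. The resulting network has $2m+9$ steps, only three of which aggregate over the whole graph. Its features have dimension $\mathcal O(m)$. Although the theorem does not restrict this dimension, we add a second self-contained argument that makes it constant.

## 1 INTRODUCTION

*Message-passing graph neural networks* (MPNNs) have become a common tool in optimization. For example, they can learn branching rules whose exact evaluation requires solving many linear optimization problems (LPs) (Gasse et al., 2019). This raises the question of which LP computations they can express. Chen et al. (2023) gave one answer through universal approximation.

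Qian et al. (2024) gave an algorithmic answer. Their main theorem states that $\mathcal O(m)$ message-passing steps reproduce an iteration of an *interior-point method* (IPM), where $m$ is the number of constraints. The obstacle is an $m\times m$ linear system $\mathbf Q\Delta\mathbf w=\mathbf g$. The input graph has a node adjacent to all others, but that node cannot simply collect the system. The columns of $\mathbf Q$ are indexed by nodes, and nodes have no identifiers. Qian et al. therefore translate the conjugate gradient algorithm into message passing, line by line, and rely on its termination after $m$ rounds.

In this paper, we instead change the unknowns. We seek $\Delta\mathbf w$ as a combination of $\mathbf g,\mathbf Q\mathbf g,\dots,\mathbf Q^{m-1}\mathbf g$. The new unknowns are indexed by exponents, on which all nodes agree. Each constraint node holds one equation in these unknowns, and a system of equations can be solved without knowing their order.

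*In summary, the simulation theorem follows from repeated matrix-vector multiplication and a single linear dependence.*

### 1.1 Additional related works

**MPNNs for continuous optimization** Xiong et al. (2024) and Qian and Morris (2025) extend the simulation to quadratic problems, the latter with a constant number of distinct layers. Both retain the conjugate gradient argument, and we are not aware of an earlier proof that avoids it. Other works emulate first-order methods, whose iterations involve no linear system (Li et al., 2024; Chen et al., 2026).

**Krylov sequences** The linear algebra we use is classical. Solving a system through a dependence among $\mathbf g,\mathbf Q\mathbf g,\dots$ is the basis of the algorithm of Wiedemann (1986), and GMRES (Saad and Schultz, 1986) searches the same subspace. Sundaram and Hadjicostis (2007) obtain finite-time consensus by letting each node combine its own past values. Luan et al. (2019) use such sequences as features in graph networks. Our contribution is to observe that this idea, combined with one global aggregation, proves the simulation theorem.

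**Skew-symmetric systems** Our constant-dimension variant uses an unnormalized form of the recurrence of Concus and Golub (1976) and Widlund (1978). The scaling that makes it applicable to IPMs is also known; see Idema and Vuik (2023). We prove everything we use from these sources.

## 2 BACKGROUND

We work in the setting of Qian et al. (2024).

**Notation** Double braces $\{\!\!\{\dots\}\!\!\}$ denote a multiset, and $\mathbf D(\mathbf x)$ is the diagonal matrix formed from a vector $\mathbf x$. We write $\odot$ for the entrywise product. Quotients, square roots, and inequalities involving vectors are also entrywise.

**Linear optimization problems** An instance $I=(\mathbf A,\mathbf b,\mathbf c)$, with $\mathbf A\in\mathbb Q^{m\times n}$, $\mathbf b\in\mathbb Q^m$, and $\mathbf c\in\mathbb Q^n$, asks to minimize $\mathbf c^{\mathsf T}\mathbf x$ subject to $\mathbf A\mathbf x\ge\mathbf b$ and $\mathbf x\ge\mathbf 0$. This is the sign convention used in the algorithms of Qian et al.

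**Interior-point methods for linear optimization** An IPM maintains strictly positive vectors $\mathbf x,\mathbf s\in\mathbb R^n$ and $\mathbf w,\mathbf r\in\mathbb R^m$. We stack them as $\mathbf u=(\mathbf x,\mathbf w)$ and $\mathbf v=(\mathbf s,\mathbf r)$, and stack their increments in the same way. Fix $\sigma\in(0,1)$ and $\gamma\in(0,1]$. The following is Algorithm 1 of Qian et al., with $\boldsymbol\xi$ naming a repeated subexpression.

> **Algorithm 1** (one iteration)
>
> 1. $\mu\leftarrow\mathbf u^{\mathsf T}\mathbf v/(n+m)$
> 2. $\boldsymbol\xi\leftarrow(\mathbf x/\mathbf s)\odot(\mathbf A^{\mathsf T}\mathbf w-\mathbf c+\sigma\mu/\mathbf x)$
> 3. $\mathbf g\leftarrow\mathbf b+\sigma\mu/\mathbf w-\mathbf A(\mathbf x+\boldsymbol\xi)$
> 4. Solve $\mathbf Q\Delta\mathbf w=\mathbf g$, where $\mathbf Q=\mathbf A\mathbf D(\mathbf x/\mathbf s)\mathbf A^{\mathsf T}+\mathbf D(\mathbf r/\mathbf w)$
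> 5. $\Delta\mathbf x\leftarrow\boldsymbol\xi+(\mathbf x/\mathbf s)\odot(\mathbf A^{\mathsf T}\Delta\mathbf w)$
> 6. $\Delta\mathbf v\leftarrow\sigma\mu/\mathbf u-\mathbf v-(\mathbf v/\mathbf u)\odot\Delta\mathbf u$
> 7. Take the largest $\alpha\in(0,1)$ for which every entry of $(\mathbf u+\alpha\Delta\mathbf u)\odot(\mathbf v+\alpha\Delta\mathbf v)$ is at least $\gamma$ times the mean of these entries
> 8. $(\mathbf u,\mathbf v)\leftarrow(\mathbf u,\mathbf v)+\alpha(\Delta\mathbf u,\Delta\mathbf v)$

The matrix $\mathbf Q$ is the sum of a positive semidefinite matrix and a positive diagonal matrix, so it is invertible. If Line 7 has no largest value, we take the supremum, with $\sup\emptyset=0$. The starting point is required to satisfy

$$
\mathbf u,\mathbf v>\mathbf 0,\qquad \mathbf s=\mathbf c-\mathbf A^{\mathsf T}\mathbf w,\qquad \mathbf r=\mathbf A\mathbf x-\mathbf b,\qquad \mathbf u\odot\mathbf v\ge\gamma\mu\mathbf 1. \tag{1}
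$$

Our main proof uses only the positivity of the iterates. Qian et al. take this standard property as given; for completeness, Lemma 5 verifies it.

The *practical variant* (their Algorithm 2) omits Line 1 and instead sets $\mu\leftarrow\sigma\mu$ at the end of each iteration. Its step length is $0.99$ times the largest $\alpha>0$ for which the entries in Line 7 are nonnegative.

**Message-passing graph neural networks** Each node $a$ of a graph with edge weights $e_{aa'}$ carries a real feature vector $\mathbf h_a$. The $k$th *message-passing step* computes

$$
\mathbf h_a^{(k)}=\mathsf{UPD}^{(k)}\Big(\mathbf h_a^{(k-1)},\ \mathsf{MSG}^{(k)}\big(\{\!\!\{(\mathbf h_{a'}^{(k-1)},e_{aa'})\mid a'\in N(a)\}\!\!\}\big)\Big),
$$

where $N(a)$ is the set of neighbors of $a$ and $\mathsf{MSG}^{(k)}$ maps multisets to vectors. The functions see node types but not node indices. They are prescribed real maps, evaluated exactly. This is also the convention of the original proof, whose functions divide, take minima, and solve quadratic inequalities.

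## 3 SIMULATING IPMs VIA MPNNs

**Representing LPs as graphs** The tripartite graph $G(I)$ has $n$ variable nodes, $m$ constraint nodes, and one objective node (Ding et al., 2020; Qian et al., 2024). Variable $i$ is joined to constraint $j$ with weight $A_{ji}$ whenever $A_{ji}\ne0$. The objective node is joined to every variable $i$ with weight $c_i$ and to every constraint $j$ with weight $b_j$.

A vector is *stored* on the variable or constraint nodes if each such node has the corresponding entry among its features. By definition, each of the following takes one step.

- **Product.** Multiply a stored vector by $\mathbf A$ or $\mathbf A^{\mathsf T}$. This is a weighted sum over neighbors.
- **Gather.** The objective node evaluates a function of the multiset of all other nodes' features.
- **Broadcast.** All other nodes read the objective node's features and their own edge weight $c_i$ or $b_j$.

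In each step, the update function also lets a node keep its earlier data and evaluate formulas in the data it holds.

**Theoretical results** Our first statement is Theorem 1 of Qian et al. (2024), with an explicit number of steps. It is proved in Appendix A.

**Theorem 1.** For every $m$, there is an MPNN with $2m+9$ message-passing steps that has the following property. Let $I$ be any LP instance with $m$ constraints, and let $(\mathbf x_t,\mathbf w_t,\mathbf s_t,\mathbf r_t)$, $t\ge0$, be the iterates of Algorithm 1. Given $G(I)$ with $[\mathbf x_t,\mathbf s_t]$ on the variable nodes and $[\mathbf w_t,\mathbf r_t]$ on the constraint nodes, the MPNN returns $G(I)$ with $[\mathbf x_{t+1},\mathbf s_{t+1}]$ and $[\mathbf w_{t+1},\mathbf r_{t+1}]$ in their places.

The same proof gives their companion result.

**Proposition 2.** An MPNN with $2m+8$ steps reproduces each iteration of the practical variant in the same sense, with the objective node holding $\mu_t$ in the input and $\mu_{t+1}$ in the output.

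The network of Theorem 1 has features of dimension $\mathcal O(m)$, independent of $n$, and its objective node solves one linear system. The original theorem restricts neither, but the original construction uses only constant dimension and elementary operations. Appendix B recovers these properties by a separate short argument.

**Proposition 3.** The simulation in Theorem 1 can also be carried out in $\mathcal O(m)$ steps with constant feature dimension and a constant number of distinct layers. These layers aggregate only by sums and minima, and otherwise use a bounded number of arithmetic operations, comparisons, and square roots per node and edge.

**Implication of the theoretical results** The original proof has three substantial parts:

- the finite-termination theorem for conjugate gradients, imported from Nocedal and Wright (2006, Chapter 5);
- a simulation of that algorithm's seven-line loop, with global communication in every round;
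- a decomposition of the line search into one problem per node.

Our proof of Theorem 1 needs none of them. Its only loop multiplies by $\mathbf Q$, and its linear solve uses only the invertibility of $\mathbf Q$. The linear system and the line search are then settled by the same observation: their answers do not depend on the order of the nodes.

## 4 CONCLUSION

We gave an elementary proof that MPNNs reproduce an IPM iteration in $\mathcal O(m)$ steps. It shows that $\Delta\mathbf w$ is the output of a polynomial graph filter whose coefficients come from a single global aggregation. Like the original theorem, this is a statement about exact arithmetic. It makes no claim about numerical stability or training.

## A Missing proofs

We begin with Line 4 of Algorithm 1.

**Lemma 4.** Suppose $\mathbf x,\mathbf s,\mathbf w,\mathbf r>\mathbf 0$ and $\mathbf g\in\mathbb R^m$ are stored on $G(I)$. Then $2m+2$ steps suffice to store $\mathbf Q^{-1}\mathbf g$ on the constraint nodes.

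*Proof.* Multiplication by $\mathbf Q$ takes two products, since

$$
\mathbf Q\mathbf z=\mathbf A\big((\mathbf x/\mathbf s)\odot(\mathbf A^{\mathsf T}\mathbf z)\big)+(\mathbf r/\mathbf w)\odot\mathbf z.
$$

Hence $2m$ steps store $\mathbf g,\mathbf Q\mathbf g,\dots,\mathbf Q^m\mathbf g$. Constraint node $j$ now holds the $j$th equation of the system

$$
y_1\mathbf Q\mathbf g+y_2\mathbf Q^2\mathbf g+\dots+y_m\mathbf Q^m\mathbf g=\mathbf g \tag{2}
$$

in the unknown $\mathbf y\in\mathbb R^m$.

This system is solvable. Indeed, the $m+1$ stored vectors lie in $\mathbb R^m$, so $\sum_{k=0}^m\lambda_k\mathbf Q^k\mathbf g=\mathbf 0$ for some $\boldsymbol\lambda\ne\mathbf 0$. If $\lambda_i$ is the first nonzero coefficient, multiplying by $\lambda_i^{-1}\mathbf Q^{-i}$ expresses $\mathbf g$ as a combination of $\mathbf Q\mathbf g,\dots,\mathbf Q^m\mathbf g$.

The solution set of (2) does not depend on the order of its equations. Its unique element $\mathbf y$ of least Euclidean norm is therefore a function of the multiset of constraint features. Gather $\mathbf y$ and broadcast it. Each constraint node then forms its entry of

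$$
\mathbf z=y_1\mathbf g+y_2\mathbf Q\mathbf g+\dots+y_m\mathbf Q^{m-1}\mathbf g,
$$

and (2) says that $\mathbf Q\mathbf z=\mathbf g$. ∎

The gather has a closed form. If node $j$ holds the equation $\mathbf k_j^{\mathsf T}\mathbf y=g_j$, then $\mathbf y=\big(\sum_j\mathbf k_j\mathbf k_j^{\mathsf T}\big)^{+}\sum_jg_j\mathbf k_j$, where $+$ denotes the pseudoinverse.

*Proof of Theorem 1.* The network proceeds as follows.

- **Line 1 (two steps).** Gather $\mu$, the mean of the numbers $x_is_i$ and $w_jr_j$, and broadcast it. The broadcast also stores $\mathbf b$ and $\mathbf c$.
- **Lines 2–3 (two steps).** Each line is one product combined with entrywise formulas.
- **Line 4 ($2m+2$ steps).** Apply Lemma 4.
- **Lines 5–6 (one step).** Apart from the product $\mathbf A^{\mathsf T}\Delta\mathbf w$, these lines are entrywise.
- **Lines 7–8 (two steps).** Each variable or constraint node $\ell$ holds $(u_\ell,v_\ell,\Delta u_\ell,\Delta v_\ell)$. Permuting these quadruples leaves the condition in Line 7 unchanged, so $\alpha$ is a function of their multiset. Gather $\alpha$ and broadcast it. Each node applies Line 8 and discards its auxiliary data.

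The total is $2m+9$ steps, and all functions depend only on $m$, $\sigma$, and $\gamma$. ∎

*Proof of Proposition 2.* Omit the first gather, since the objective node already holds $\mu$. The practical step length is again a function of the multiset of quadruples. In the last step, the objective node keeps only $\sigma\mu$. ∎

## B Details of the constant-dimension construction

This section proves Proposition 3 and does not use Appendix A. Let

$$
\mathbf S=\begin{bmatrix}\mathbf 0&-\mathbf A^{\mathsf T}\\ \mathbf A&\mathbf 0\end{bmatrix},
$$

which is skew-symmetric and has rank at most $2m$. We first record standard facts about the IPM (cf. Nocedal and Wright, 2006, Chapter 14).

**Lemma 5.** Every iterate of Algorithm 1 satisfies (1). In every iteration, $\Delta\mathbf v=\mathbf S\Delta\mathbf u$, and the step length is $\min_\ell\alpha_\ell$, where $\alpha_\ell$ is the largest $\alpha\in[0,1]$ with

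$$
\varphi_\ell(\alpha):=(1-\alpha)(u_\ell v_\ell-\gamma\mu)+\alpha(1-\gamma)\sigma\mu+\alpha^2\Delta u_\ell\Delta v_\ell\ge0.
$$

*Proof.* Assume (1) for the current iterate. Lines 2, 5, and 6 give $\mathbf s+\Delta\mathbf s=\mathbf c-\mathbf A^{\mathsf T}(\mathbf w+\Delta\mathbf w)$. Lines 3–6 give $\mathbf r+\Delta\mathbf r=\mathbf A(\mathbf x+\Delta\mathbf x)-\mathbf b$. Hence $\Delta\mathbf v=\mathbf S\Delta\mathbf u$. In particular, the two equations in (1) persist, and $\Delta\mathbf u^{\mathsf T}\Delta\mathbf v=0$. By Line 6,

$$
(\mathbf u+\alpha\Delta\mathbf u)\odot(\mathbf v+\alpha\Delta\mathbf v)=(1-\alpha)\,\mathbf u\odot\mathbf v+\alpha\sigma\mu\mathbf 1+\alpha^2\Delta\mathbf u\odot\Delta\mathbf v. \tag{3}
$$

The entries have mean $(1-\alpha+\alpha\sigma)\mu$, so Line 7 asks that $\varphi_\ell(\alpha)\ge0$ for all $\ell$.

We have $\varphi_\ell(0)\ge0$, and $\varphi_\ell(\alpha)/\alpha^2$ is nonincreasing on $(0,1]$. Thus, within $[0,1]$, the $\ell$th inequality holds exactly on $[0,\alpha_\ell]$. This gives the step length and the last condition of (1) for the next iterate. Along the whole step, every entry of (3) is at least $\gamma\sigma\mu>0$, so no coordinate reaches zero. ∎

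**Lemma 6.** Let $\mathbf T$ be a real skew-symmetric matrix of rank at most $2m$, and let $\mathbf f$ be a vector. Start from $\mathbf p_{-1}=\mathbf z_{-1}=\mathbf z_0=\mathbf 0$, $\mathbf p_0=\mathbf f$, $\tau_{-1}=0$, and $\tau_0=1$. For $k\ge0$, set

$$
\mathbf p_{k+1}=\mathbf T\mathbf p_k+\beta_k\mathbf p_{k-1},\qquad
\mathbf z_{k+1}=\mathbf z_k+\mathbf p_k+\beta_k\mathbf z_{k-1},\qquad
\tau_{k+1}=\tau_k+\beta_k\tau_{k-1},
$$

where $\beta_k=\|\mathbf p_k\|^2/\|\mathbf p_{k-1}\|^2$, or $\beta_k=0$ if $\mathbf p_{k-1}=\mathbf 0$. Then $\mathbf z_{2m+1}/\tau_{2m+1}$ is the unique solution of $(\mathbf I-\mathbf T)\mathbf z=\mathbf f$.

*Proof.* Uniqueness follows from $\mathbf z^{\mathsf T}(\mathbf I-\mathbf T)\mathbf z=\|\mathbf z\|^2$. By induction, $(\mathbf I-\mathbf T)\mathbf z_k=\tau_k\mathbf f-\mathbf p_k$ for $k\ge-1$, and $\tau_k\ge1$ for $k\ge0$. It remains to show that $\mathbf p_{2m+1}=\mathbf 0$.

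If $\mathbf p_k=\mathbf 0$ for some $k\ge0$, then $\beta_k=0$ and $\mathbf p_{k+1}=\mathbf 0$. Consequently, $\beta_k\|\mathbf p_{k-1}\|^2=\|\mathbf p_k\|^2$ for all $k\ge1$.

Suppose $\mathbf p_0,\dots,\mathbf p_k$ are pairwise orthogonal. Skew-symmetry gives $\mathbf p_k^{\mathsf T}\mathbf p_{k+1}=0$. For $0\le i<k$, it gives

$$
\mathbf p_i^{\mathsf T}\mathbf p_{k+1}
=-(\mathbf T\mathbf p_i)^{\mathsf T}\mathbf p_k+\beta_k\mathbf p_i^{\mathsf T}\mathbf p_{k-1}
=-\mathbf p_{i+1}^{\mathsf T}\mathbf p_k+\beta_k\mathbf p_i^{\mathsf T}\mathbf p_{k-1}.
$$

Both terms vanish if $i<k-1$, and they cancel if $i=k-1$. So all the $\mathbf p_k$ are pairwise orthogonal. They lie in $\operatorname{span}(\mathbf f)+\operatorname{range}(\mathbf T)$, which has dimension at most $2m+1$. Hence one of $\mathbf p_0,\dots,\mathbf p_{2m+1}$ is zero, and then so is the last. ∎

*Proof of Proposition 3.* Obtain $\mu$ from the sums $\sum_\ell u_\ell v_\ell$ and $\sum_\ell 1$, and broadcast it. Put

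$$
\mathbf d=\sqrt{\mathbf u/\mathbf v},\qquad \mathbf T=-\mathbf D(\mathbf d)\,\mathbf S\,\mathbf D(\mathbf d),\qquad \mathbf f=(\sigma\mu\mathbf 1-\mathbf u\odot\mathbf v)/\sqrt{\mathbf u\odot\mathbf v}.
$$

Multiplying Line 6 entrywise by $\mathbf d$ and using $\Delta\mathbf v=\mathbf S\Delta\mathbf u$ yields $(\mathbf I-\mathbf T)(\Delta\mathbf u/\mathbf d)=\mathbf f$. Thus $2m+1$ rounds of Lemma 6 give $\Delta\mathbf u$.

Every round uses the same three layers: gather the sum $\|\mathbf p_k\|^2$, broadcast $\beta_k$, and multiply by $\mathbf T$. The last of these performs the products with $\mathbf A$ and $\mathbf A^{\mathsf T}$ in parallel. Only the two latest terms of each sequence are kept.

Each node then evaluates Line 6 and finds its $\alpha_\ell$ from the polynomial $\varphi_\ell$, which has degree at most two. By Lemma 5, gathering $\min_\ell\alpha_\ell$, broadcasting it, and applying Line 8 completes the iteration. ∎
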